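\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{model}{Model}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\agg}{\mathrm{A}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The loss of half a derivative in\\ PAC-Bayesian additive regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
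\maketitle

\begin{abstract}
We study the Gibbs estimators of Guedj and Alquier for sparse additive models with Sobolev components. With their nested trigonometric prior, the worst design costs exactly half a derivative: for one active component of regularity $r>1$ and polynomially many covariates, the worst-case risk is of order $(\log n/n)^{1-1/(2r)}$. This contradicts their Sobolev bound as stated. The Sobolev rate does hold when the marginal densities are bounded, whatever the dependence between covariates. The same loss occurs, up to logarithms, for every dictionary with polylogarithmic projection constants. Yet a fixed reordering of the trigonometric system gives the Sobolev rate, up to logarithms, under every design. The upper bounds require the Sobolev radii to sum to at most a fixed fraction of the radius of the prior.
\end{abstract}

\tableofcontents

\section{Introduction}

In a sparse additive model, the regression function is a sum of $s$ univariate functions of covariates chosen among $p$, where $p$ may be far larger than the sample size $n$. For components of Sobolev regularity $r$ and independent uniform covariates, the minimax prediction risk is of order $sn^{-2r/(2r+1)}+s\log(p/s)/n$ \citep{rwy}. Penalized estimators reach or approach this rate under compatibility conditions on the design, see \citet{mvb}, \citet{ky} and \citet{tz}. Bounds on the joint density of the covariates are another common way of handling dependence, recently used by \citet{fgl}.

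PAC-Bayesian methods are attractive because they need no compatibility condition. \citet{suzuki} showed this for Gaussian process priors and a deterministic design. For a random design, \citet{ga}, referred to as [GA] below, expand each component on the first $m_j$ functions of a dictionary and put a prior on $(m_1,\dots,m_p)$. Their oracle inequality [GA, Theorem 2.1] holds for every design. From it they deduce the Sobolev rate, up to a logarithm, for the trigonometric dictionary [GA, Theorem 2.2], assuming that the design has a bounded Lebesgue density on $(-1,1)^p$. The present paper determines what these estimators really require of the design.

Our first finding is that the marginal distributions matter and the dependence does not. We give upper and lower bounds on the worst-case risk in terms of a bound $B$ on the marginal densities. They match, logarithms included, when the regularities exceed $1$, $p$ is polynomial in $n$, the Sobolev radii are not too small and the total effective dimension is at most $n^{1/2-\kappa}$ for some $\kappa>0$. As $B$ grows, the exponent moves from $2r/(2r+1)$ to $(2r-1)/(2r)$, which corresponds to regularity $r-1/2$. When $p$ is large, a bound on the joint Lebesgue density does not prevent this, so [GA, Theorem 2.2] is false as stated. For bounded $B$, its rate holds under arbitrary dependence.

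Our second finding concerns the dictionary. Already for one covariate, half a derivative is lost, up to logarithms, whenever the nested models have polylogarithmic projection constants. This covers polynomials and the usual spline and wavelet bases. For the randomized estimator to have the minimax exponent under all designs, the projection constant of the $m$-th model must be $m^{1/2-o(1)}$, essentially the largest possible value. This contrasts with the theory of least squares series estimators, where small Lebesgue constants are an asset \citep{bcck,cc}. Suitable dictionaries exist. It is enough to list the trigonometric functions in another order to obtain the Sobolev rate, up to logarithms, for all designs and all regularities $r_j\geq1$. A dictionary of trigonometric polynomials does so with the same logarithm as in [GA].

Let us indicate what we owe to earlier work. The comparison of prior masses behind our lower bounds is in the tradition of \citet{castillo}. For sieve priors, \citet{rr} and \citet{agr} showed that a logarithmic loss does occur under global losses, and the latter found a polynomial loss for estimation at a point. We know of no earlier polynomial lower bound for the prediction risk of such priors on Sobolev classes. It is well known that uniform approximation gives risk bounds valid for any design, see for instance \citet{baraud}. The gap of half a derivative between linear and Kolmogorov widths of Sobolev classes in the uniform norm is also classical \citep{ismagilov,kashin}, and approximation by well chosen sets of frequencies goes back to \citet{ismagilov}. Our dictionaries use the dyadic scheme of that theory, together with theorems of \citet{gg} and \citet{gmpt}; the latter extends results of Bourgain and \citet{talagrand}. To handle dependence, we combine Maurey's empirical method \citep{pisier} with the unbiased random truncation of \citet{mcleish} and \citet{rg}.

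Section \ref{S:trig} recalls the estimators and states the bounds for the trigonometric system. Section \ref{S:dict} deals with general dictionaries. Section \ref{S:ex} describes three examples, including the counterexample to [GA, Theorem 2.2]. The proofs are gathered in Section \ref{S:proofs}.

\section{PAC-Bayesian prediction with the trigonometric system}\label{S:trig}

We observe $n\geq3$ independent copies $(\X_i,Y_i)$ of a pair $(\X,Y)$, where $\X=(X_1,\dots,X_p)$ has distribution $P$ on $(-1,1)^p$ and
\[
Y=\psi^\star(\X)+\xi,\qquad \psi^\star(\mathbf{x})=\sum_{j\in S^\star}\psi_j^\star(x_j),\qquad s=|S^\star|\geq1.
\]
The norm and inner product of $\mathrm{L}^2(P)$ are written $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$. The uniform probability on $(-1,1)$ is $\mu$, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the norms of $\mathrm{L}^1(\mu)$, $\mathrm{L}^2(\mu)$. Norms of vectors are written $|\cdot|_1$ and $|\cdot|_2$. The first two assumptions of [GA] are in force throughout.
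\begin{itemize}
\item[\textbf{(A1)}] $\E[\xi\,|\,\X]=0$, and $\E[|\xi|^k\,|\,\X]\leq k!\,\sigma^2L^{k-2}/2$ for every integer $k\geq2$.
\item[\textbf{(A2)}] $\|\psi^\star\|_\infty\leq C$, where $C>\max(1,\sigma)$.
\end{itemize}

A dictionary is a sequence $(\varphi_k)_{k\geq1}$ of continuous functions on $[-1,1]$, bounded by $1$. A model is a vector $\m\in\N^p$, with support $S(\m)$ and dimension $|\m|=\sum_jm_j$. It consists of the functions
\[
\psi_\theta(\mathbf{x})=\sum_{j\in S(\m)}\sum_{k=1}^{m_j}\theta_{jk}\varphi_k(x_j).
\]
Let $\pi_{\m}$ be the uniform distribution on $\{\theta\in\R^{|\m|}:|\theta|_1\leq C\}$; the empty model contains only the zero function. For $\alpha\in(0,1/2)$, the prior on the disjoint union of the models is
\[
\pi=\sum_{\m}\eta(\m)\pi_{\m},\qquad \eta(\m)\propto\binom{p}{|S(\m)|}^{-1}\alpha^{|\m|}.
\]
The proportionality constant lies between $(1-2\alpha)/(1-\alpha)$ and $1$. With $R_n(\psi)=n^{-1}\sum_i(Y_i-\psi(\X_i))^2$ and $\ell\in(0,1)$, the Gibbs posterior is
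\[
\rho(\dd\theta)\propto e^{-\delta R_n(\psi_\theta)}\pi(\dd\theta),\qquad
\delta=\lambda n,\qquad \lambda=\frac{\ell}{8C\max(L,C)+4(\sigma^2+C^2)}.
\]
The randomized estimator $\hat\Psi$ is a draw from $\rho$, and the aggregated estimator $\hat\Psi^{\agg}$ is the mean of $\rho$. These are the prior, temperature and estimators of [GA, Theorems 2.1 and 2.2]. Their expected excess risks are
\[
\Risk_n=\E\|\hat\Psi-\psi^\star\|_P^2,\qquad \Risk_n^{\agg}=\E\|\hat\Psi^{\agg}-\psi^\star\|_P^2.
\]
By Jensen's inequality $\Risk_n^{\agg}\leq\Risk_n$. Upper bounds on $\Risk_n$ and lower bounds on $\Risk_n^{\agg}$ therefore apply to both estimators. We denote by $\D$ and $c$ generic positive constants that depend only on $\sigma,L,C,\ell,\alpha$, unless other parameters are indicated.

The trigonometric system, in its natural order, is
\[
\tau_1=1,\qquad \tau_{2k}(x)=\cos(\pi kx),\qquad \tau_{2k+1}(x)=\sin(\pi kx),
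\]
and the Sobolev ellipsoid is $\W(r,d)=\{\sum_k\theta_k\tau_k:\sum_kk^{2r}\theta_k^2\leq d\}$. We use the following assumptions on the regression function and on the design.
\begin{itemize}
\item[\textbf{(S)}] For $j\in S^\star$, $\psi_j^\star\in\W(r_j,d_j)$ with $r_j\geq1$, and $\sum_{j\in S^\star}\sqrt{d_j}\leq C/3$.
\item[\textbf{(M)}] Each $X_j$ has a density with respect to $\mu$ bounded by $B\in[1,\infty]$. The value $B=\infty$ means that $P$ is arbitrary.
\end{itemize}
Assumption (S) is that of [GA], with $1/3$ in place of $\sqrt6/\pi$. Assumption (M) leaves the dependence between the covariates free; in particular $P$ may be singular. Define the effective dimensions
\[
\nu_j(B)=\left(\frac{Bd_jn}{\log n}\right)^{\frac1{2r_j+1}},\qquad
\bar\nu_j(B)=\min\left\{\nu_j(B),\left(\frac{d_jn}{\log n}\right)^{\frac1{2r_j}}\right\}.
\]

\begin{theo}\label{T:upper}
Let $\varphi_k=\tau_k$, and let (S) and (M) hold with $B<\infty$. Then
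\begin{equation}\label{eq:upper}
\Risk_n\leq\D\left\{\frac{\log n}{n}\sum_{j\in S^\star}\nu_j(B)+\frac{s\log(np/s)}{n}\right\}.
\end{equation}
If $r_j\geq r_0>1$ for all $j$, then \eqref{eq:upper} holds with $\bar\nu_j(B)$ in place of $\nu_j(B)$, for every $B\in[1,\infty]$, with $\D$ depending also on $r_0$.
\end{theo}

The $j$-th term of the sum in \eqref{eq:upper} contributes $(Bd_j)^{1/(2r_j+1)}(\log n/n)^{2r_j/(2r_j+1)}$. Apart from the additional $s\log(n)/n$ and the dependence of the constants on the $r_j$, this is the rate of [GA, Theorem 2.2]. The main point is that the errors of the $s$ components add up as they would under independence. Our proofs of upper bounds exhibit a good element of a small model. By [GA, Theorem 2.1], they therefore also hold with probability $1-2\varepsilon$, at the price of a term $\D\log(1/\varepsilon)/n$.

\begin{theo}\label{T:lower}
Let $\varphi_k=\tau_k$, and fix $r_1\geq1$ and $\kappa>0$. Let $B\in[1,\infty]$, $S^\star$ and $(r_j,d_j)_{j\in S^\star}$ satisfy
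\[
1\leq r_j\leq r_1,\qquad d_j\geq\frac{\log n}{n},\qquad \sum_{j\in S^\star}\sqrt{d_j}\leq\frac C3,\qquad \sum_{j\in S^\star}\bar\nu_j(B)\leq n^{1/2-\kappa}.
\]
For $n\geq n_0$, there are a function $\psi^\star$ satisfying (S) and a design satisfying (M) such that, for any noise satisfying (A1),
\[
\Risk_n^{\agg}\geq c\,\frac{\log n}{n}\sum_{j\in S^\star}\bar\nu_j(B).
\]
Here $c$ and $n_0$ depend also on $r_1$ and $\kappa$. The covariates are independent, and the inactive ones are uniform. For $j\in S^\star$, the density of $X_j$ with respect to $\mu$ lies between $1/2$ and $\min\{B,\bar\nu_j(B)\}$.
\end{theo}

Under these conditions $\bar\nu_j(B)\geq1$, so the last term of \eqref{eq:upper} is dominated as soon as $\log p=O(\log n)$. When moreover $r_j\geq r_0>1$, the two theorems give the exact order of the worst-case risk of both estimators. For one component and a fixed radius $d$, it is
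\[
\min\left\{B^{\frac1{2r+1}}\left(\frac{\log n}{n}\right)^{\frac{2r}{2r+1}},\ \left(\frac{\log n}{n}\right)^{\frac{2r-1}{2r}}\right\}.
\]
The case $B=1$ shows that the logarithm of [GA] is really incurred, even under the uniform design.

\section{Choice of the dictionary}\label{S:dict}

One might hope to avoid the loss with a basis that is better localized than the trigonometric one. The next result rules this out. For a dictionary $(\varphi_k)$, let $V_m$ be the span of $\varphi_1,\dots,\varphi_m$. Its projection constant $\Lambda_m$ is the smallest norm of a linear projection of $\mathcal{C}([-1,1])$ onto $V_m$. One always has $\Lambda_m\leq\sqrt m$ \citep{ks}.

\begin{theo}\label{T:proj}
Let $p=1$, $r\geq1$ and $0<d\leq C^2/9$. Fix any dictionary, and any noise independent of $\X$ that satisfies (A1). The suprema below are over all designs and all $\psi^\star\in\W(r,d)$, and the constants depend also on $r$ and $d$.
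\begin{enumerate}
\item[(i)] There is a constant $K_0$ such that, for $n$ large enough and $m=\lceil K_0n^{1/(2r)}\rceil$,
\[
\sup\Risk_n^{\agg}\geq\frac{c}{(1+\Lambda_m)^2}\,n^{-\frac{2r-1}{2r}}.
\]
\item[(ii)] If $\sup\Risk_n\leq n^{-\beta+o(1)}$ for some $\beta\in(0,1)$, then
\[
1+\Lambda_m\geq m^{\frac12-r+\frac{\beta}{2(1-\beta)}-o(1)}\qquad\text{as }m\to\infty.
\]
In particular, $\beta=2r/(2r+1)$ forces $\Lambda_m=m^{1/2-o(1)}$.
\end{enumerate}
\end{theo}

For trigonometric or algebraic polynomials listed by degree, $\Lambda_m=O(\log m)$. For any Schauder basis of $\mathcal{C}([-1,1])$, such as the Faber--Schauder and Franklin systems or continuous wavelets on the interval, $\Lambda_m=O(1)$. By (i), all these dictionaries lose half a derivative, up to logarithms. For $r=1$, their worst-case risk is no better than $n^{-1/2}$ up to logarithms, to be compared with the minimax rate $n^{-2/3}$.

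The loss is nevertheless due to the dictionary, and not to the statistical problem or to the nested prior.

\begin{theo}\label{T:free}
There are an absolute constant $c_0>0$ and two dictionaries, which depend on none of the parameters of the problem, with the following properties. Let (S) hold with $\sum_{j\in S^\star}\sqrt{d_j}\leq c_0C$, and let $P$ be any distribution on $(-1,1)^p$.
\begin{enumerate}
\item[(i)] The first dictionary is a permutation of $(\tau_k)_{k\geq1}$. It satisfies \eqref{eq:upper} with $B$ replaced by $(\log n)^{3/2}$.
\item[(ii)] The second dictionary consists of trigonometric polynomials. It satisfies
\[
\Risk_n\leq\D\left\{\sum_{j\in S^\star}d_j^{\frac1{2r_j+1}}\left(\frac{\log n}{n}\right)^{\frac{2r_j}{2r_j+1}}+\frac{s\log(np/s)}{n}\right\}.
\]
\end{enumerate}
\end{theo}

Thus the assumption on the design can be removed altogether, keeping the prior on the coefficients and the temperature unchanged. For $N$ a power of two, the first $8N$ terms of the permutation contain $\tau_1,\dots,\tau_N$ and a thinned set of higher frequencies, up to order $N^2$. These high frequencies let a small model reproduce a narrow peak wherever the design happens to concentrate.

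Both dictionaries come from existence theorems, and we do not have explicit versions. Note also that our lower bounds concern the nested prior above. They say nothing about the prior on arbitrary subsets of the dictionary used in [GA, Theorem 2.3].

\section{Examples}\label{S:ex}

The first example is the announced counterexample. Assumption (A3) of [GA] requires the distribution of the data to have a density bounded by a constant with respect to the Lebesgue measure.

\begin{model}\label{M:counter}
Let $p=n^2$, $S^\star=\{1\}$, $r>1$ and $d=C^2/9$. The noise is centered Gaussian with standard deviation $\min(\sigma,L)$, independent of $\X$. The design and $\psi^\star$ are given by Theorem \ref{T:lower} with $B=\infty$ and $\kappa=1/2-1/(2r)$.
\end{model}

The Lebesgue density of $\X$ is at most $n2^{-p}$. For large $n$, the Lebesgue densities of $\X$, of $(\X,Y)$ and of the whole sample are thus all bounded by $1$, and every assumption of [GA, Theorem 2.2] holds with fixed constants. Integrating the conclusion of that theorem over the confidence level would give $\Risk_n^{\agg}=O((\log n/n)^{2r/(2r+1)})$. But Theorem \ref{T:lower} gives
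\[
\Risk_n^{\agg}\geq c\left(\frac{\log n}{n}\right)^{\frac{2r-1}{2r}}.
\]
For $r=2$ the exponent is $3/4$ instead of $4/5$. In the proof in [GA], integration over $(-1,1)^p$ produces a factor of order $2^p$, which is absorbed into a constant. That step is valid if the density is taken with respect to $\mu^{\otimes p}$. However, a bound uniform in $p$ then excludes even independent covariates with a common non-uniform density, whereas (M) allows them if that density is bounded.

The design in Model \ref{M:counter} varies with $n$. A polynomial loss also occurs for a fixed design and a fixed regression function.

\begin{model}\label{M:pole}
Let $p=1$, and let $X_1$ have a density proportional to $|x|^{-\gamma}$, where $0<\gamma<1$.
\end{model}

\begin{prop}\label{P:pole}
In Model \ref{M:pole} with $\varphi_k=\tau_k$, for every $r\geq1$ and $0<d\leq C^2/9$ there is $\psi^\star\in\W(r,d)$ such that both $\Risk_n$ and $\Risk_n^{\agg}$ equal
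\[
n^{-\frac{2r-\gamma}{2r-\gamma+1}+o(1)}\qquad\text{as }n\to\infty.
\]
\end{prop}

The last example explains why Theorem \ref{T:upper} cannot be obtained by cutting each component at its effective dimension.

\begin{model}\label{M:dep}
Let $U$ have distribution $\mu$, and let $I_1,\dots,I_p$ be uniform on $\{0,\dots,N-1\}$, all these variables being independent. Set $X_j=U+2I_j/N$ modulo $2$, and $\psi_j^\star=\sqrt d\,(2N)^{-r}\tau_{2N}$ for $j\in S^\star$.
\end{model}

The marginals are uniform, and $\psi^\star(\X)=s\sqrt d\,(2N)^{-r}\cos(\pi NU)$. If $m_j<2N$ for all $j$, then $\E[\psi_\theta(\X)\,|\,U]$ is constant. Hence
\[
\|\psi_\theta-\psi^\star\|_P^2\geq\tfrac12s^2d(2N)^{-2r}
\]
for every $\theta$ in the model. This is $s$ times the squared bias under independence. The proof of Theorem \ref{T:upper} uses unbalanced models instead, in which a few components have long expansions with amplified coefficients.

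\section{Proofs}\label{S:proofs}

We begin with two known results, whose proofs are omitted. They are used only for Theorem \ref{T:free}. Lemma \ref{L:gg} is the theorem of \citet{kashin} in the form given by \citet{gg}, and Lemma \ref{L:gmpt} is due to \citet{gmpt}. Absolute constants are denoted by $\D_0$.

\begin{lemma}\label{L:gg}
For integers $1\leq N<M$, there is a subspace of $\R^M$ of codimension at most $N$ on which $|v|_2\leq\D_0\sqrt{\log(eM/N)/N}\,|v|_1$.
\end{lemma}

\begin{lemma}\label{L:gmpt}
Let $N\geq2$ and $M\geq4N$. From any $M$ orthonormal functions in $\mathrm{L}^2(\mu)$ bounded by $\sqrt2$, one can remove at most $N$ so that every $g$ in the span of the others satisfies
\[
\|g\|_2\leq\D_0\,t(\log t)^{5/2}\|g\|_1,\qquad t=\sqrt{2M\log(N)/N}.
\]
\end{lemma}

The next two lemmas hold for any dictionary and any design. Write $\Delta(\psi)=R_n(\psi)-R_n(\psi^\star)$ and
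\[
Z_n=\int e^{-\delta\Delta(\psi_\theta)}\pi(\dd\theta),\qquad H_n=-\E\log Z_n.
\]

\begin{lemma}\label{L:laplace}
If $\|\psi\|_\infty\leq C$, then
\[
\E e^{-\delta\Delta(\psi)}\leq e^{-\delta\|\psi-\psi^\star\|_P^2/4},\qquad \E e^{\delta\Delta(\psi)}\leq e^{4\delta\|\psi-\psi^\star\|_P^2}.
\]
\end{lemma}

\begin{proof}
Let $g=\psi(\X)-\psi^\star(\X)$. Then $\delta\Delta(\psi)$ is a sum of $n$ independent copies of $\lambda(g^2-2\xi g)$. By (A1), $\E[e^{u\xi}\,|\,\X]\leq e^{\sigma^2u^2}$ for $|u|\leq1/(2L)$. The definition of $\lambda$ and (A2) give
\[
|2\lambda g|\leq\frac1{2L},\qquad 4\sigma^2\lambda\leq\frac14,\qquad x:=\lambda g^2\leq\frac13.
\]
Hence the conditional expectations of $e^{-\lambda(g^2-2\xi g)}$ and $e^{\lambda(g^2-2\xi g)}$ are at most $e^{-3x/4}\leq1-x/4$ and $e^{5x/4}\leq1+4x$, respectively. Integrate over $\X$ and take the $n$-th power.
\end{proof}

Fix $\varepsilon_0>0$ such that $\alpha'=\alpha e^{\varepsilon_0}<1/2$. Summing first over the models whose support has a given size,
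\begin{equation}\label{eq:moment}
\sum_{\m}\eta(\m)e^{\varepsilon_0|\m|}\leq\sum_{k\geq0}\left(\frac{\alpha'}{1-\alpha'}\right)^k\leq\D.
\end{equation}
For $\theta$ in model $\m$ with $|\theta|_1\leq C$, set
\[
\Gamma(\theta)=n\|\psi_\theta-\psi^\star\|_P^2+|S(\m)|\log\frac{p}{|S(\m)|}+|\m|\log n+1.
\]
For the empty model, this reads $\Gamma(0)=n\|\psi^\star\|_P^2+1$.

\begin{lemma}\label{L:gibbs}
\begin{enumerate}
\item[(i)] For every nonnegative measurable function $\Phi$ on the parameter space,
\[
\E\int\Phi\,\dd\rho\leq H_n+\log\int\exp\left(\Phi(\theta)-\tfrac\delta4\|\psi_\theta-\psi^\star\|_P^2\right)\pi(\dd\theta).
\]
\item[(ii)] For every $\theta$ with $|\theta|_1\leq C$ and every $M\geq0$,
\[
H_n\leq\D\Gamma(\theta),\qquad n\Risk_n\leq\D\Gamma(\theta),\qquad \E\rho(|\m|>M)\leq e^{\D\Gamma(\theta)-\varepsilon_0M/2}.
\]
\item[(iii)] $H_n\leq\lambda\sum_{k=0}^{n-1}\Risk_k$, where $\Risk_k$ is the risk of the randomized estimator built from $k$ observations with $\delta=\lambda k$.
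\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Jensen's inequality, $\int\Phi\,\dd\rho\leq\log\int e^{\Phi-\delta\Delta}\dd\pi-\log Z_n$. Take expectations, and use Jensen's inequality again together with Lemma \ref{L:laplace}.

(ii) Let $\theta$ belong to model $\m$, and let $A$ be the $\ell^1$-ball of that model with center $(1-1/n)\theta$ and radius $C/n$. Then $\pi(A)=\eta(\m)n^{-|\m|}$, and $\|\psi_{\theta'}-\psi_\theta\|_\infty\leq2C/n$ for $\theta'\in A$. So both $\log(1/\pi(A))$ and $\delta\sup_{\theta'\in A}\|\psi_{\theta'}-\psi^\star\|_P^2$ are at most $\D\Gamma(\theta)$. Let $\pi_A$ be $\pi$ conditioned on $A$. Since $Z_n\geq\pi(A)\int e^{-\delta\Delta}\dd\pi_A$, Jensen's inequality and Lemma \ref{L:laplace} give
\[
H_n\leq\D\Gamma(\theta),\qquad \E Z_n^{-1}\leq\frac1{\pi(A)}\int\E e^{\delta\Delta}\dd\pi_A\leq e^{\D\Gamma(\theta)}.
\]
The bound on $\Risk_n$ follows from (i) with $\Phi(\theta')=\delta\|\psi_{\theta'}-\psi^\star\|_P^2/4$. Finally, by the Cauchy--Schwarz inequality and Lemma \ref{L:laplace},
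\[
\E\rho(|\m|>M)\leq\E\sqrt{\rho(|\m|>M)}\leq\sqrt{\E Z_n^{-1}\;\pi(|\m|>M)},
\]
and $\pi(|\m|>M)\leq\D e^{-\varepsilon_0M}$ by \eqref{eq:moment}.

(iii) Let $\rho_k$ be the posterior after $k$ observations, and $g_\theta=(\psi_\theta-\psi^\star)(\X_{k+1})$. Then
\[
-\log\frac{Z_{k+1}}{Z_k}=-\log\int e^{-\lambda(g_\theta^2-2\xi_{k+1}g_\theta)}\rho_k(\dd\theta)\leq\lambda\int(g_\theta^2-2\xi_{k+1}g_\theta)\rho_k(\dd\theta).
\]
The right-hand side has expectation $\lambda\Risk_k$. Sum over $k$, with $Z_0=1$.
\end{proof}

The following lemma is the tool that makes the dependence between covariates irrelevant.

\begin{lemma}\label{L:debias}
Let $t\in(1/2,1]$. For $j\in S^\star$ and $l\geq0$, let $g_{j,l}$ be a combination of the first $2^lM_j$ dictionary functions, where $M_j\geq1$. Let $\theta_{j,l}$ be its sequence of coefficients, padded with zeros. Assume that
\[
\|g_{j,l}(x_j)-\psi_j^\star(x_j)\|_P\leq e_j2^{-tl},\qquad
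\sum_{j\in S^\star}\Big(|\theta_{j,0}|_1+\sum_{l\geq1}|\theta_{j,l}-\theta_{j,l-1}|_1\Big)\leq\frac C2.
\]
Then, with $\D$ depending also on $t$,
\[
\Risk_n\leq\D\Big\{\sum_{j\in S^\star}\Big(e_j^2+\frac{M_j\log n}{n}\Big)+\frac{s\log(p/s)}{n}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $(I_j)_{j\in S^\star}$ be independent nonnegative integers with $\mathbb{P}(I_j\geq l)=q_l=2^{-(t+1/2)l}$. Define
\[
G_j=g_{j,0}+\sum_{l=1}^{I_j}\frac{g_{j,l}-g_{j,l-1}}{q_l},
\]
regarded as a function of $x_j$. In $\mathrm{L}^2(P)$,
\[
G_j-\psi_j^\star=\sum_{l\geq1}\left(\frac{\mathbf{1}\{I_j\geq l\}}{q_l}-1\right)(g_{j,l}-g_{j,l-1}).
\]
Each term is centered. Since $t>1/2$, Minkowski's inequality shows that the series converges in quadratic mean, with
\[
\big(\E\|G_j-\psi_j^\star\|_P^2\big)^{1/2}\leq\sum_{l\geq1}2e_j2^{-t(l-1)}q_l^{-1/2}\leq\D e_j.
\]
The $G_j-\psi_j^\star$ are thus independent centered random elements of the Hilbert space $\mathrm{L}^2(P)$. Whatever $P$ is, it follows that
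\[
\E\Big\|\sum_jG_j-\psi^\star\Big\|_P^2=\sum_j\E\|G_j-\psi_j^\star\|_P^2\leq\D\sum_je_j^2.
\]
The function $\sum_jG_j$ equals $\psi_\theta$ for some $\theta$ in the model with support $S^\star$ and $m_j=2^{I_j}M_j$. We have $\E|\theta|_1\leq C/2$, and $\E|\m|\leq\D\sum_jM_j$ because $\sum_l2^lq_l<\infty$. By Markov's inequality, with probability at least $1-\frac12-\frac15-\frac15>0$, we have $|\theta|_1\leq C$ while the squared error and $|\m|$ are at most five times their expectations. Apply Lemma \ref{L:gibbs}(ii) to such a realization.
\end{proof}

By the Cauchy--Schwarz inequality, any $\sum_k\theta_k\tau_k\in\W(r,d)$ with $r\geq1$ satisfies
\begin{equation}\label{eq:sob}
\sum_k|\theta_k|\leq\frac{\pi}{\sqrt6}\sqrt d\leq\frac32\sqrt d,\qquad
\sum_{k>N}\theta_k^2\leq dN^{-2r},\qquad \sum_{k>N}|\theta_k|\leq\sqrt d\,N^{1/2-r}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:upper}]
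Let $g_{j,l}$ be the Fourier expansion of $\psi_j^\star$ cut at index $2^lM_j$. The condition on the coefficients in Lemma \ref{L:debias} follows from \eqref{eq:sob} and (S). By \eqref{eq:sob} and (M),
\[
\|g_{j,l}-\psi_j^\star\|_P^2\leq d_j\min\left\{B(2^lM_j)^{-2r_j},\,(2^lM_j)^{1-2r_j}\right\}.
\]
For the first claim, take $M_j=\lceil\nu_j(B)\rceil$ and use the first entry of this minimum. The lemma applies with $t=1$ and $e_j^2=\nu_j(B)\log(n)/n$. For the second claim, take $M_j=\lceil\bar\nu_j(B)\rceil$ and use the entry corresponding to the one that defines $\bar\nu_j(B)$. The lemma applies with $t=\min(1,r_0-1/2)$ and $e_j^2=\bar\nu_j(B)\log(n)/n$. In both cases, rounding up costs at most $\D s\log(n)/n$.
\end{proof}

We turn to the lower bounds. Let $\T_K$ be the span of $\tau_1,\dots,\tau_K$. The Fej\'er kernel
\[
F_J(x)=\sum_{|k|<J}\Big(1-\frac{|k|}J\Big)e^{i\pi kx}
\]
satisfies, for $|x|\leq1$,
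\begin{equation}\label{eq:fejer}
0\leq F_J(x)\leq\min\Big(J,\frac1{Jx^2}\Big),\qquad\int F_J\,\dd\mu=1,\qquad\frac{2J}3\leq\int F_J^2\,\dd\mu\leq J.
\end{equation}

\begin{lemma}\label{L:spike}
Let $1\leq J\leq N$ be integers, $q=(1+F_J)/2$ and $f(x)=F_J(x)\cos(3\pi Nx)$. Then $f\in\W(r,J(8N)^{2r})$, $f$ is orthogonal to $\T_N$ in $\mathrm{L}^2(q\,\dd\mu)$, and $\int f^2q\,\dd\mu\geq J^2/9$.
\end{lemma}

\begin{proof}
The frequencies of $f$ lie strictly between $2N$ and $4N$. So $f\in\T_{8N}$, and its squared coefficients sum to $2\|f\|_2^2=\|F_J\|_2^2\leq J$. This gives the first claim. The frequencies of $fq$ are at least $3N-2(J-1)>N$, which gives the second. Finally, $F_J^2q$ has degree less than $6N$. By the Cauchy--Schwarz inequality and \eqref{eq:fejer},
\[
\int f^2q\,\dd\mu=\frac12\int F_J^2q\,\dd\mu\geq\frac14\int F_J^3\,\dd\mu\geq\frac14\Big(\int F_J^2\,\dd\mu\Big)^2\geq\frac{J^2}9.\qedhere
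\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
For $j\in S^\star$, set $N_j=\lfloor\bar\nu_j(B)\rfloor\geq\bar\nu_j(B)/2$ and $J_j=\lfloor\min(B,N_j)\rfloor$. Let the covariates be independent. Let $X_j$ have density $(1+F_{J_j})/2$ for $j\in S^\star$, and be uniform otherwise. This design has the stated properties. Since $N_j\leq\bar\nu_j(B)$,
\[
d_jJ_jN_j^{-2r_j}\geq\frac{N_j\log n}{2n}.
\]
Let $0<b\leq64^{-r_1}/18$. By Lemma \ref{L:spike}, there is a multiple $\psi_j^\star$ of $F_{J_j}(x)\cos(3\pi N_jx)$ which belongs to $\W(r_j,d_j)$ and has $\|\psi_j^\star\|_P^2=bN_j\log(n)/n$. These components are centered and independent, so
\[
\mathcal{E}:=\|\psi^\star\|_P^2=\frac{b\log n}{n}\sum_{j\in S^\star}N_j.
\]
The constants $\D$ below do not depend on $b$. We take $n$ large enough that $b\log n\geq1$. Then $\Gamma(0)\leq2n\mathcal{E}$, and Lemma \ref{L:gibbs}(ii) yields
\begin{equation}\label{eq:second}
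H_n\leq\D n\mathcal{E},\qquad \E\int\|\psi_\theta\|_P^2\,\rho(\dd\theta)\leq2\Risk_n+2\mathcal{E}\leq\D\mathcal{E}.
\end{equation}

For a model $\m$, define
\[
T(\m)=\sum_{j\in S^\star:\,m_j>N_j}N_j,\qquad M'=\sum_{j=1}^p(m_j-1)_+.
\]
Note that $T(\m)\leq\min(M',n^{1/2-\kappa})$. If $m_j\leq N_j$, then $\langle\psi_\theta,\psi_j^\star\rangle_P=0$, by Lemma \ref{L:spike} and independence. Therefore
\begin{equation}\label{eq:corr}
\langle\psi_\theta,\psi^\star\rangle_P\leq\|\psi_\theta\|_P\sqrt{bT(\m)\log(n)/n}.
\end{equation}

We now show that $T(\m)$ is small under the posterior. As the covariates are independent with densities at least $1/2$,
\[
\|\psi_\theta-\psi^\star\|_P^2\geq\Var_P(\psi_\theta-\psi^\star)\geq\frac14\sum_j\sum_{k=2}^{m_j}(\theta_{jk}-\theta_{jk}^\star)^2,
\]
where the $\theta^\star_{jk}$ are the coefficients of $\psi^\star$. The $\ell^1$-ball of radius $C$ in dimension $k$ has volume $(2C)^k/k!$. Under $\pi_{\m}$, the joint density of the $M'$ coordinates appearing in this sum is thus at most $(|\m|/2C)^{M'}$. Computing a Gaussian integral, we get
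\[
\int e^{-\delta\|\psi_\theta-\psi^\star\|_P^2/4}\pi_{\m}(\dd\theta)\leq\min\left\{1,\Big(\frac{|\m|}{2C}\sqrt{\frac{16\pi}{\delta}}\Big)^{M'}\right\}.
\]
Let $\Phi=\frac\kappa4T(\m)\log n$, and let $n$ be large. If $|\m|\leq n^{(1-\kappa)/2}$, the last display is at most $n^{-\kappa M'/4}\leq e^{-\Phi}$. If $|\m|>n^{(1-\kappa)/2}$, then $\Phi\leq\frac\kappa4n^{1/2-\kappa}\log n\leq\varepsilon_0|\m|$. By \eqref{eq:moment}, the integral on the right-hand side of Lemma \ref{L:gibbs}(i) is therefore at most $\D$. With \eqref{eq:second}, this gives
\[
\E\int T(\m)\log(n)\,\dd\rho\leq\D n\mathcal{E}.
\]

Combining this with \eqref{eq:second}, \eqref{eq:corr} and the Cauchy--Schwarz inequality, we obtain $\E\langle\hat\Psi^{\agg},\psi^\star\rangle_P\leq\D\sqrt b\,\mathcal{E}$. Choose $b$ so that $\D\sqrt b\leq1/2$. Then
\[
\frac{\mathcal{E}}2\leq\E\langle\psi^\star-\hat\Psi^{\agg},\psi^\star\rangle_P\leq\sqrt{\Risk_n^{\agg}\,\mathcal{E}},
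\]
that is, $\Risk_n^{\agg}\geq\mathcal{E}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:proj}]
We first build, for each $m$, a small function that is far from $V_m$. Let $\chi$ be a smooth function supported in $(-1,1)$ with $|\chi|\leq\chi(0)=1$. Set $K=2m$, $x_i=-1+(2i-1)/K$ and $\chi_i(x)=\chi(K(x-x_i))$ for $1\leq i\leq K$. The $\chi_i$ have disjoint supports.

Let $a\in\R^K$ with $|a|_2=1$, and let $(\theta_k)$ be the trigonometric coefficients of $\sum_ia_i\chi_i$. Parseval's identity gives $\sum_kk^{2l}\theta_k^2\leq\D K^{2l-1}$ for $l=0$ and $l=\lceil r\rceil$. H\"older's inequality extends this to $l=r$. Hence, for a suitable constant $c_1$ and $h=c_1m^{1/2-r}$, the function $f=h\sum_ia_i\chi_i$ belongs to $\W(r,d)$ and is bounded by $h$.

Let $\Pi$ be a projection onto $V_m$ of norm $\Lambda_m$. The matrix $Q=((\Pi\chi_k)(x_i))_{i,k}$ has rank at most $m$. So $\mathrm{Id}-Q$ acts as the identity on a subspace of dimension $K/2$, and its squared Frobenius norm is at least $K/2$. One of its rows thus has Euclidean norm at least $1/\sqrt2$. Taking $a$ proportional to that row gives $\|f-\Pi f\|_\infty\geq h/\sqrt2$, whence
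\[
e_m:=\dist_\infty(f,V_m)\geq\frac{h}{\sqrt2(1+\Lambda_m)}.
\]

Since $V_m$ is finite-dimensional, a compactness argument provides a finite subset of $(-1,1)$ on which the uniform distance from $f$ to $V_m$ is at least $e_m/2$. By duality, there is a signed measure $\zeta$ on this set, of total variation $1$, that vanishes on $V_m$ and has $\int f\,\dd\zeta\geq e_m/2$. Take $P=|\zeta|$ and $\psi^\star=f$. Then $|\int g\,\dd\zeta|\leq\|g\|_P$ for every function $g$.

(i) With $m=\lceil K_0n^{1/(2r)}\rceil$, we have $\Gamma(0)\leq nh^2+1\leq c_1^2K_0^{-2r}m+1$. For $K_0$ large enough, Lemma \ref{L:gibbs}(ii) gives $\E\rho(|\m|>m)\leq\D e^{-\varepsilon_0m/4}$. All functions in the support of the prior are bounded by $C$, so
\[
\sqrt{\Risk_n^{\agg}}\geq\E\int(f-\hat\Psi^{\agg})\,\dd\zeta\geq\frac{e_m}2-\D e^{-\varepsilon_0m/4}.
\]
As $\Lambda_m\leq\sqrt m$, the right-hand side is at least $e_m/4$ for large $n$. This proves (i).

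(ii) Apply Lemma \ref{L:gibbs}(i) with $\Phi=\varepsilon_0|\m|$, then \eqref{eq:moment} and Lemma \ref{L:gibbs}(iii). Uniformly over designs and $\psi^\star\in\W(r,d)$,
\[
\E\int|\m|\,\dd\rho\leq\D(H_n+1)\leq n^{1-\beta+o(1)}.
\]
Fix $\varepsilon>0$, let $m$ be large and set $n=\lfloor m^{1/(1-\beta+\varepsilon)}\rfloor$. By Markov's inequality, $\hat\Psi\in V_m$ with probability at least $1/2$. For the pair $(P,f)$ built above, it follows that $e_m^2/8\leq\Risk_n\leq n^{-\beta+o(1)}$. Thus
\[
1+\Lambda_m\geq m^{\frac12-r+\frac{\beta}{2(1-\beta+\varepsilon)}-o(1)},
\]
and $\varepsilon$ is arbitrary.
\end{proof}

The dictionaries of Theorem \ref{T:free} are assembled from the following blocks.

\begin{lemma}\label{L:block}
Let $2\leq N\leq K$ be integers. In each of the two cases below, there are at most $N$ functions $u_i\in\T_{4K}$, bounded by $1$, such that every $h\in\T_K$ admits coefficients $\theta$ with
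\[
\Big\|h-\sum_i\theta_iu_i\Big\|_\infty\leq\D_0A\|h\|_2,\qquad|\theta|_1\leq\D_0AA'\|h\|_2.
\]
\begin{enumerate}
\item[(i)] The $u_i$ are among the $\tau_k$, $A=(K\log(N)/N)^{3/4}$ and $A'=\sqrt N$.
\item[(ii)] $A=\sqrt{(K/N)\log(eK/N)}$ and $A'=\sqrt{K\log(eK)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_K=2F_{2K}-F_K$ be the de la Vall\'ee Poussin kernel. Periodic convolution with $W_K$ multiplies each $\tau_k$ by a scalar, fixes the frequencies up to $K$, and takes its values in $\T_{4K}$. Moreover $\|W_K\|_1\leq3$.

Let $x_1,\dots,x_M$ be $M=16K$ equispaced points of the period. Averaging over them is exact for trigonometric polynomials of degree less than $M$. Every $g\in\T_{4K}$ thus satisfies $g=g*W_{2K}=M^{-1}\sum_ig(x_i)W_{2K}(\cdot-x_i)$. Using $|W_{2K}|\leq2F_{4K}+F_{2K}$, we get
\begin{equation}\label{eq:mz}
\frac1M\sum_ig(x_i)^2=\|g\|_2^2,\qquad\frac1M\sum_i|g(x_i)|\leq3\|g\|_1,\qquad\|g\|_\infty\leq3\max_i|g(x_i)|.
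\end{equation}

There is a subspace $E\subset\T_{4K}$ of dimension at most $N$ such that $\|g\|_2\leq\D_0A\|g\|_1$ for all $g\in\T_{4K}$ orthogonal to $E$. In case (i), apply Lemma \ref{L:gmpt} to the normalized $\tau_1,\dots,\tau_{4K}$, use $t(\log t)^{5/2}\leq\D_0t^{3/2}$, and let $E$ be spanned by the removed functions. In case (ii), let $E$ be the orthogonal complement of the set of $g\in\T_{4K}$ such that $(g(x_i))_i$ belongs to the subspace of Lemma \ref{L:gg}, and use \eqref{eq:mz}.

Put $E'=W_K*E$. Let $\zeta$ be a signed measure of total variation at most $1$ that vanishes on $E'$. Then $W_K*\zeta$ belongs to $\T_{4K}$, is orthogonal to $E$, and has $\mathrm{L}^1$-norm at most $3$. For $h\in\T_K$,
\[
\int h\,\dd\zeta=\int h\,(W_K*\zeta)\,\dd\mu\leq\|h\|_2\|W_K*\zeta\|_2\leq\D_0A\|h\|_2.
\]
By the Hahn--Banach theorem, some $g\in E'$ satisfies $\|h-g\|_\infty\leq\D_0A\|h\|_2$. Since $A$ is bounded below, we also have $\|g\|_2\leq\D_0A\|h\|_2$.

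It remains to control the coefficients. In case (i), $E'\subset E$ and we take for $u_i$ the removed functions $\tau_k$. Then $|\theta|_1\leq\sqrt{2N}\|g\|_2$.

In case (ii), let $N'=\dim E'$, which we may assume positive. Any orthonormal basis $(v_i)$ of $E'\subset\T_{4K}$ satisfies $\sum_iv_i(x)^2\leq8K$. Rotate this basis uniformly at random. Each $v_i(x)$ is then sub-Gaussian with variance factor at most $\D_0K/N'$. A union bound over $i$ and the $M$ grid points, together with \eqref{eq:mz}, gives a basis with $\|v_i\|_\infty\leq\D_0\sqrt{K\log(eK)/N'}$. With $u_i=v_i/\|v_i\|_\infty$, we get
\[
|\theta|_1\leq\sqrt{N'}\,\|g\|_2\max_i\|v_i\|_\infty\leq\D_0A'\|g\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:free}]
The two dictionaries are built in the same way, from the two cases of Lemma \ref{L:block}. We proceed in stages $a=0,1,\dots$, with $N=2^a$. Stage $a$ lists $\tau_1,\dots,\tau_N$. Then, for $1\leq b\leq a$, it lists the functions of Lemma \ref{L:block} for the pair
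\[
K_b=2^bN,\qquad N_b=\max(2,\lceil N/b^2\rceil).
\]
Functions that have already been listed are skipped. Stage $a$ has at most $4N$ elements, so stages $0$ to $a$ occupy at most the first $8N$ positions. In case (i), the result is a permutation of the trigonometric system.

Let $f=\sum_k\theta_k\tau_k\in\W(r,d)$ with $r\geq1$. Decompose
\[
f=\sum_{k\leq N}\theta_k\tau_k+\sum_{b=1}^ah_b+\sum_{k>N^2}\theta_k\tau_k,\qquad h_b=\sum_{K_b/2<k\leq K_b}\theta_k\tau_k.
\]
By \eqref{eq:sob}, $\|h_b\|_2\leq2^{1-b}\sqrt d\,N^{-r}$, and the last sum is uniformly bounded by $\sqrt d\,N^{1-2r}\leq\sqrt d\,N^{-r}$. Let $f_a$ be obtained by dropping that sum and replacing each $h_b$ by its approximation from Lemma \ref{L:block}. Then $f_a$ is a combination of the first $8N$ dictionary functions.

Set $\omega_a=(1+a)^{3/4}$ in case (i), and $\omega_a=1$ in case (ii). Since $K_b/N_b\leq b^22^b$, the constant $A$ of block $b$ is at most $\D_0(b^22^b)^{3/4}\omega_a$. As $\sum_b2^{-b}(b^22^b)^{3/4}<\infty$,
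\begin{equation}\label{eq:unif}
\|f-f_a\|_\infty\leq\D_0\sqrt d\,2^{-ra}\omega_a.
\end{equation}

Consider the total $\ell^1$-norm of the coefficients used to approximate $h_1,\dots,h_a$. In case (i), it is at most $\D_0\sqrt d\,N^{-1/2}\omega_a$. In case (ii), using $\|h_b\|_2\leq2\sqrt d/K_b$, it is at most
\[
\D_0\sqrt d\sum_{b=1}^a\frac{\log(eK_b)}{\sqrt{N_b}}\leq\D_0\sqrt d\,a^32^{-a/2}.
\]
Both bounds are summable in $a$. Together with the first inequality of \eqref{eq:sob}, this shows that the coefficient sequences $\theta^{(a)}$ of the $f_a$ satisfy, for every $a_0$,
\begin{equation}\label{eq:var}
|\theta^{(a_0)}|_1+\sum_{a>a_0}|\theta^{(a)}-\theta^{(a-1)}|_1\leq\D_0\sqrt d.
\end{equation}

Now let $B=(\log n)^{3/2}$ in case (i), and $B=1$ in case (ii). For $j\in S^\star$, let $a_j$ be the smallest nonnegative integer with $2^{a_j}\geq\nu_j(B)$. Then $1+a_j\leq\D\log n$, so $\omega_{a_j}^2\leq\D B$. We apply Lemma \ref{L:debias} with $g_{j,l}=(\psi_j^\star)_{a_j+l}$, $M_j=8\cdot2^{a_j}$ and $t=3/4$. Since $\omega_{a_j+l}\leq\D_0\omega_{a_j}2^{l/4}$, the uniform bound \eqref{eq:unif} shows that the approximation condition holds for every $P$ with
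\[
e_j^2=\D Bd_j\nu_j(B)^{-2r_j}=\D\,\frac{\nu_j(B)\log n}{n}.
\]
By \eqref{eq:var}, the condition on the coefficients holds if $c_0$ is a small enough absolute constant. Since $M_j\leq16(1+\nu_j(B))$, the lemma gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:pole}]
Here the constants depend also on $r$, $d$ and $\gamma$. Set $t=2r-\gamma$. For $N=2^a$ with $a\geq1$, let $u_a(x)=F_N(x)\cos(3\pi Nx)$. These functions have disjoint spectra. By Lemma \ref{L:spike},
\[
\psi^\star=c_1\sum_{a\geq1}a^{-1}2^{-a(r+1/2)}u_a
\]
belongs to $\W(r,d)$ for $c_1$ small enough. By \eqref{eq:fejer},
\begin{equation}\label{eq:weight}
\int u_a^2|x|^{-\gamma}\dd\mu\leq\D N^{1+\gamma},\qquad\int u_a^2|x|^{\gamma}\dd\mu\leq\D N^{1-\gamma}.
\end{equation}
By the first of these bounds and the triangle inequality, the sum of the first $a$ terms of $\psi^\star$ has squared $\mathrm{L}^2(P)$-error at most $\D2^{-at}$. It belongs to $\T_{2^{a+3}}$. Taking $2^a\asymp n^{1/(t+1)}$ gives a parameter $\theta$ with $|\theta|_1\leq C$ and
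\[
\Gamma(\theta)\leq\D n^{1/(t+1)}\log n.
\]
Lemma \ref{L:gibbs}(ii) yields $\Risk_n\leq\D n^{-t/(t+1)}\log n$.

For the lower bound, take $N=2^a\asymp n^{1/(t+1)}\log^2n$. The same lemma, with the same $\theta$, gives $\E\rho(|\m|>N)\leq e^{-cN}$ for large $n$. Consider the linear functional $\mathcal{L}(g)=\int gu_a\,\dd\mu$. It vanishes on $\T_N$, it is bounded by $C$ on the support of the prior, and $\mathcal{L}(\psi^\star)\geq ca^{-1}N^{1/2-r}$. Hence, for large $n$,
\[
\E\,\mathcal{L}(\psi^\star-\hat\Psi^{\agg})\geq ca^{-1}N^{1/2-r}.
\]
The Cauchy--Schwarz inequality and the second bound in \eqref{eq:weight} give $|\mathcal{L}(g)|\leq\D N^{(1-\gamma)/2}\|g\|_P$. We conclude that $\Risk_n^{\agg}\geq ca^{-2}N^{-t}=n^{-t/(t+1)+o(1)}$.
\end{proof}

\end{document}
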